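# Coarse RUMs: The Cost of Approximation at Large Error

Claude

*Autonomous unpublished manuscript*

## Abstract

A Random Utility Model (RUM) is a distribution over rankings of $n$ items, and it determines a distribution of winners on every subset, or slate. Chierichetti, Kumar, and Tomkins (2021) proved that $\tilde\Theta(n^2)$ bits are necessary and sufficient to approximate all these distributions to a constant total variation error below $1/4$. We determine the cost of large errors, up to a subpolynomial factor. For $2/n\le\delta\le1/2$, error $1-\delta$ takes $(n+\delta^2n^2)\cdot n^{\pm o(1)}$ bits in the worst case. Thus $n^{2-o(1)}$ bits are necessary for every constant error below $1$, while $\Theta(n\log n)$ bits are necessary and sufficient for error $1-1/(4\sqrt n)$. If only slates of size at most $k$ matter, with $2/\delta\le k\le n$, the cost is $(n+\delta n\min\{k,\delta n\})\cdot n^{\pm o(1)}$. The lower bounds hold for arbitrary representations, and the upper bounds are attained by RUMs.

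## 1. Introduction

In a discrete choice problem, a user is shown a slate of items and selects one. A RUM explains the selection by drawing a ranking at random and returning the best available item. A general RUM on $n$ items has $n!-1$ parameters, so one would like to know how well it can be approximated with limited memory.

Chierichetti et al. (2021) answered this for small errors. A sample of $O(n/\epsilon^2)$ rankings, which occupies $O(\epsilon^{-2}n^2\log n)$ bits, has total variation error $\epsilon$ on every slate. Conversely, every constant error below $1/4$ requires $\Omega(n^2)$ bits.

This does not say what a budget of $n^{1.9}$ or $n\log n$ bits can achieve, and both arguments meet an obstacle at large error. The lower bound uses RUMs that are pairwise far apart. But any two distributions are within $1/2$ of their average, so pairwise separation proves nothing once the error reaches $1/2$. The upper bound lists whole rankings. But error $1-\delta$ on the uniform RUM requires $\delta n$ rankings, and hence a list with $\delta n^2$ entries.

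**Results.** Let $b(n,\delta)$ be the number of bits needed to represent an arbitrary RUM on $n$ items with total variation error at most $1-\delta$ on every slate.

**Theorem 1.** *There is an absolute constant $c$ such that, for all $2/n\le\delta\le1/2$,*
$$\Omega\!\left(n\log(\delta n)+\frac{\delta^2n^2}{2^{c\sqrt{\log(\delta n)}}}\right)\le b(n,\delta)\le O\!\left(n\log(\delta n)+\delta^2n^2\log\frac1\delta\,\log n\right).$$
*If moreover $\delta\le1/(4\sqrt n)$, then $b(n,\delta)=\Theta(n\log(\delta n))$. In the upper bounds, the approximating model is itself a RUM.*

So the exponent $2$ is optimal for every constant error below $1$, and even for error $1-n^{-o(1)}$. More generally, for fixed $0<\gamma<1$, error $1-n^{-\gamma}$ costs $n^{\max\{2-2\gamma,\,1\}+o(1)}$ bits. This is polynomially less than the cost of listing rankings.

We also obtain the trade-off for slates of bounded size. Let $b_k(n,\delta)$ be the number of bits needed when the guarantee is required only on slates of size at most $k$.

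**Theorem 2.** *There is an absolute constant $c$ such that, for all $k\le n$ and $2/k\le\delta\le1/2$, with $z=\min\{\delta k,\delta^2n\}$,*
$$\Omega\!\left(n\log(\delta n)+\frac{nz}{2^{c(\log k)^{2/3}}}\right)\le b_k(n,\delta)\le O\!\left(n\log(\delta n)+nz\log^2n\right).$$
*In the upper bound, the approximating model is itself a RUM.*

**Organization.** Section 2 gives the definitions. Sections 3 and 4 prove the two sides of Theorem 1. Section 5 derives a consequence for mixtures of multinomial logits, and Section 6 proves Theorem 2. Section 7 discusses related work. Three supporting proofs are in Appendix A.

## 2. Preliminaries

Logarithms are base $2$, and all implicit constants are absolute. A *slate* is a nonempty subset of $[n]=\{1,\dots,n\}$. For a permutation $\pi$, let $\pi(S)$ be the highest-ranked item of $S$, which we call its *winner*. A RUM $D$ is a distribution on permutations of $[n]$, and $D_S$ is the distribution of $\pi(S)$ for $\pi\sim D$.

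A *choice model* $Q$ assigns to each slate $S$ an arbitrary distribution $Q_S$ on $S$. The *overlap* of $Q_S$ and $D_S$ is
$$\sum_{i\in S}\min\{Q_S(i),D_S(i)\}=1-d_{\rm TV}(Q_S,D_S).$$
We say that $Q$ *$\delta$-covers $D$ on $k$-slates* if the overlap is at least $\delta$ whenever $|S|\le k$. We omit "on $k$-slates" when $k=n$.

A representation with $b$ bits can describe at most $2^b$ choice models. Accordingly, we define $b_k(n,\delta)$ as the least value of $\log|\mathcal Q|$ over families $\mathcal Q$ of choice models such that every RUM on $[n]$ is $\delta$-covered on $k$-slates by a member of $\mathcal Q$. We put $b=b_n$.

We use the following sampling bound. It follows from Hoeffding's inequality and a union bound over the at most $\min\{(2n+1)^k,3^n\}$ pairs $A\subseteq S$ with $|S|\le k$.

**Lemma 3** (Chierichetti et al., 2021). *For every RUM $D$ and $k\le n$, there is a RUM $\tilde D$, uniform on a multiset of $O(\min\{k\log n,n\})$ permutations, such that $d_{\rm TV}(D_S,\tilde D_S)\le1/4$ whenever $|S|\le k$.*

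To *thin* a permutation $\sigma$ at rate $q$, keep each item independently with probability $q$. Rank the kept items first and the others last, each group in the order of $\sigma$. This defines a RUM.

**Observation 4.** *If $i$ is among the first $g$ items of $S$ in $\sigma$, then after thinning at rate $1/g$ it wins $S$ with probability at least $\frac1g(1-\frac1g)^{g-1}\ge\frac1{eg}$.*

## 3. A Succinct Representation

We first find a single ordering such that, in every slate, the first $O(\delta n)$ items carry winning probability $\Omega(\delta)$. If that probability is spread over many items, thinning the ordering gives the desired overlap. Otherwise it is concentrated on $O(\delta^2n)$ items, and we reach those using a sample of short partial rankings.

### 3.1. Laying Out a RUM on an Interval

The ordering comes from a fractional version of serial dictatorship. Let $I_j=[\frac{j-1}{2n},\frac j{2n})$ for $j\in[n]$.

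**Lemma 5.** *For every RUM $D$, there are an ordering $\sigma=(\sigma_1,\dots,\sigma_n)$ of the items and a piecewise constant map $\tau\mapsto\pi_\tau$ on $[0,1)$ such that $\pi_\tau\sim D$ for uniform $\tau$, and*
$$\pi_\tau(\{\sigma_j,\dots,\sigma_n\})=\sigma_j\qquad\text{for all } j\in[n],\ \tau\in I_j.$$

*Proof.* We use up the mass of $D$ in $n$ steps. Before step $j$, more than half of the mass is unused and at most $n$ items remain. Hence some remaining item $\sigma_j$ is the winner among the remaining items on unused mass at least $1/(2n)$. Assign exactly $1/(2n)$ of this mass to $I_j$, and remove $\sigma_j$. After step $n$, assign the unused mass to $[1/2,1)$. ∎

Fix this layout and a parameter $\alpha\in[1/n,1/2]$. Put $\ell=\lceil2\alpha n\rceil\le3\alpha n$. Let $H_S$ consist of the first $\ell$ items of $S$ in $\sigma$, or all of $S$ if $|S|<\ell$.

For $\tau\in I_j$, let $U_\tau$ be the set of items that $\pi_\tau$ ranks at or above $\sigma_j$. For $\tau\ge1/2$, let $U_\tau=[n]$. Writing $\mu$ for Lebesgue measure, define for each slate $S$
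$$f_S(\tau)=\mu\{\tau'<\tau:\ U_{\tau'}\cap S\ne\emptyset\}.$$
This function is continuous in $\tau$, nondecreasing in both $\tau$ and $S$, and satisfies $f_S(1)\ge1/2$. Let $\tau_S$ be the least $\tau\in[0,1]$ with $f_S(\tau)=\alpha$, and set
$$Y_S=\{\tau<\tau_S:\ U_\tau\cap S\neq\emptyset\},\qquad p_S(i)=\mu\{\tau\in Y_S:\ \pi_\tau(S)=i\}.$$
Then $\mu(Y_S)=\alpha$, the measure $p_S$ has total mass $\alpha$, and $p_S\le D_S$ pointwise.

Finally, let $V_\tau$ be the list of the items $i\in U_\tau$ with $f_{\{i\}}(\tau)<\alpha$, ordered by $\pi_\tau$. These lists do not depend on a slate.

**Lemma 6.** *We have $\int_0^1|V_\tau|\,d\tau=\alpha n$. Moreover, for every slate $S$:*

*(i) if $\tau<\tau_S$, then $V_\tau\cap S=U_\tau\cap S\subseteq H_S$;*

*(ii) if $\tau\in Y_S$, then $\pi_\tau(S)$ is the first item of $S$ in $V_\tau$. In particular, $p_S$ is supported on $H_S$.*

*Proof.* An item $i$ belongs to $V_\tau$ exactly when $\tau\in Y_{\{i\}}$. This gives the integral.

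(i) For $i\in S$ we have $f_{\{i\}}(\tau)\le f_S(\tau)<\alpha$, which proves the equality. Now let $\sigma_j\in U_\tau\cap S$. On each $I_{j'}$ with $j'<j$, the item $\sigma_j$ is ranked below $\sigma_{j'}$. Hence $\tau\ge(j-1)/(2n)$. Suppose that $h$ items of $S$ precede $\sigma_j$ in $\sigma$. Each such item $\sigma_{j'}$ contributes the whole interval $I_{j'}$ to $f_S(\tau)$. Thus $h/(2n)<\alpha$, so $h+1\le\ell$.

(ii) The set $U_\tau$ is a prefix of $\pi_\tau$ that meets $S$, so it contains $\pi_\tau(S)$. Now apply (i). ∎

This already handles small overlaps.

**Lemma 7.** *If $2/n\le\delta\le1/(4\sqrt n)$, every RUM is $\delta$-covered by a RUM described with $O(n\log(\delta n))$ bits.*

*Proof.* Take $\alpha=\delta$. Cut $\sigma$ into consecutive buckets of $w=\lceil1/(8\delta)\rceil$ items, the last possibly smaller, and store the bucket of each item. There are at most $8\delta n+1$ buckets. Let $\sigma'$ order the items by bucket, and by name within a bucket.

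Every item of $H_S$ is among the first $g=\ell+w-1$ items of $S$ in $\sigma'$, and
$$g\le3\delta n+\frac1{8\delta}\le\frac5{16\delta}<\frac1{e\delta}.$$
Let $Q$ be $\sigma'$ thinned at rate $1/g$. By Observation 4, $Q_S(i)\ge\delta\ge p_S(i)$ for $i\in H_S$. Both $Q_S$ and $D_S$ therefore dominate $p_S$, which has mass $\delta$. ∎

### 3.2. Sampling the Lists

From now on assume also that $\alpha^2n\ge1$. We can afford a union bound over sets of size $O(\alpha^2n)$, but not over all slates. The next lemma is nevertheless valid for all slates.

**Lemma 8.** *Let $K=\lceil900\,\alpha n\ln(1/\alpha)\rceil$. There are times $\tau_1\le\dots\le\tau_K$ with $\sum_t|V_{\tau_t}|\le2\alpha nK$ such that, for every slate $S$ and all $A\subseteq W\subseteq S$ with $1\le|W|\le8\alpha\ell$:*

*(i) the set $J=\{t:\tau_t<\tau_S,\ V_{\tau_t}\cap W\ne\emptyset\}$ has size at most $2\alpha K$;*

*(ii) if $p_S(A)\ge\alpha/2$, then for at least $\alpha K/4$ indices $t\in J$, the first item of $W$ in $V_{\tau_t}$ belongs to $A$.*

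*Proof.* Let $E_{A,W}$ be the set of times $\tau$ at which $V_\tau$ meets $W$ and its first item of $W$ belongs to $A$. If $\mu(E_{A,W})\ge\alpha/2$, let $E'_{A,W}=E_{A,W}\cap[0,\theta)$, where $\theta$ is the least value for which this set has measure $\alpha/2$.

Draw $K$ independent uniform times and sort them. For every pair $A\subseteq W$ with $1\le|W|\le8\alpha\ell$, require that at most $2\alpha K$ times fall in $Y_W$. When $E'_{A,W}$ is defined, require also that at least $\alpha K/4$ times fall in it. By the Chernoff bounds, each requirement fails with probability at most $e^{-\alpha K/16}$. Since $8\alpha\ell\le24\alpha^2n$, the number of pairs is at most
$$\sum_{j\le24\alpha^2n}\binom nj2^j\le\alpha^{-48\alpha^2n}(1+2\alpha^2)^n\le e^{51\alpha^2n\ln(1/\alpha)}.$$
So some requirement fails with probability at most $2e^{-5\alpha^2n\ln(1/\alpha)}\le1/16$. By Lemma 6 and Markov's inequality, the length bound fails with probability at most $1/2$. Fix times for which nothing fails.

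If $W\subseteq S$, then $\tau_S\le\tau_W$. Hence $\tau_t\in Y_W$ for every $t\in J$, which gives (i). If $p_S(A)\ge\alpha/2$, Lemma 6(ii) shows that $E_{A,W}\cap[0,\tau_S)$ has measure at least $\alpha/2$. Hence $E'_{A,W}$ is defined and contained in $[0,\tau_S)$, which gives (ii). ∎

We turn the lists into a RUM $P$. Independently, keep each item with probability $\alpha$ and each of the $K$ lists with probability $\beta=1/(4\alpha K)$. Read the kept lists in index order, and output each kept item the first time it appears. Complete the permutation by appending all other items in increasing order.

**Lemma 9.** *If $A\subseteq H_S$, $|A|\le6\alpha\ell$, and $p_S(A)\ge\alpha/2$, then $P_S(A)\ge\alpha/64$.*

*Proof.* Let $B$ be the set of kept items of $H_S\setminus A$. By Markov's inequality, $|B|\le2\alpha\ell$ with probability at least $1/2$. Condition on such a set $B$, and apply Lemma 8 to $W=A\cup B$. The coins of the lists, and of the items of $A$, are independent of $B$.

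For each index $t$ counted in Lemma 8(ii), let $a_t\in A$ be the first item of $W$ in $V_{\tau_t}$. Consider the event that $t$ is the only kept index of $J$ and that $a_t$ is kept. These events are disjoint, and each has probability
$$\alpha\beta(1-\beta)^{|J|-1}\ge\alpha\beta(1-2\alpha K\beta)=\alpha\beta/2.$$

On this event, $a_t$ wins $S$. Indeed, by Lemma 6(i), every kept item of $S$ in a list of index at most $t$ belongs to $H_S$, and hence to $W$. No earlier kept list meets $W$, and $a_t$ is the first item of $W$ in list $t$. Therefore
$$P_S(A)\ge\frac12\cdot\frac{\alpha K}4\cdot\frac{\alpha\beta}2=\frac\alpha{64}.\qquad∎$$

*Proof of the upper bounds in Theorem 1.* If $\delta\le1/(4\sqrt n)$, use Lemma 7. Otherwise, if $\delta>1/256$, use Lemma 3. In the remaining case take $\alpha=128\delta$, so that $\alpha\le1/2$ and $\alpha^2n\ge1$.

Let $Q$ be the equal mixture of $P$ and of $\sigma$ thinned at rate $1/\ell$. It is described by $\sigma$ and the $K$ lists, which take
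$$O\big((n+\alpha nK)\log n\big)=O\big(\delta^2n^2\log(1/\delta)\log n\big)$$
bits.

Fix $S$, and let $A=\{i:p_S(i)>Q_S(i)\}\subseteq H_S$. By Observation 4, each $i\in A$ has $p_S(i)>1/(2e\ell)$. Thus $|A|\le2e\alpha\ell\le6\alpha\ell$. Since $p_S\le D_S$, the overlap is at least
$$\sum_i\min\{p_S(i),Q_S(i)\}=\alpha-p_S(A)+Q_S(A).$$
If $p_S(A)<\alpha/2$, this exceeds $\alpha/2$. Otherwise Lemma 9 gives $Q_S(A)\ge\alpha/128=\delta$. ∎

## 4. A Lower Bound on the Size of a Coarse Representation

We work with $k$-slates throughout this section. The first term of the lower bounds comes from RUMs supported on one permutation (see Appendix A.1).

**Lemma 10.** *If $k\le n$ and $2/k\le\delta\le1/2$, then $b_k(n,\delta)=\Omega(n\log(\delta n))$.*

For the second term we need a family of rankings, and a family of slates, such that each slate reaches a different position of every ranking.

### 4.1. A Geometric Design

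An *$(R,N)$-design* consists of a set $X$ of size $R$, a set $\Lambda$ of $N$ labels, a strict linear order $\succ_x$ on $\Lambda$ for each $x\in X$, and a map $\lambda:X\times X\to\Lambda$ such that:

- **(D1)** $\lambda(a,x)\succ_x\lambda(a,y)$ for all $a,x,y\in X$ with $x\ne y$;
- **(D2)** for each $x$, the map $a\mapsto\lambda(a,x)$ is injective.

Necessarily $R\le N$. The convexity idea of Behrend (1946) shows that $R$ can be nearly this large.

**Lemma 11.** *For every integer $N\ge2$, there is an $(R,N)$-design with $N/R\le2^{O(\sqrt{\log N})}$.*

*Proof.* For bounded $N$, take $R=1$. For large $N$, let $d=\lceil\sqrt{\log N}\rceil$ and $m=\lfloor\frac12(N/d)^{1/(d+2)}\rfloor\ge1$. Put
$$X=[m]^d,\qquad\Lambda=[2m]^d\times[dm^2],\qquad\lambda(a,y)=(a+y,\|y\|_2^2).$$
Property (D2) is immediate. Let $\succ_x$ order the labels $(v,h)$ by decreasing score $2\langle v,x\rangle-h$, with ties broken arbitrarily. The score of $\lambda(a,y)$ is
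$$2\langle a,x\rangle+\|x\|_2^2-\|x-y\|_2^2.$$
It is uniquely maximized at $y=x$, which proves (D1).

We have $|\Lambda|\le d(2m)^{d+2}\le N$, and we add unused labels to reach $N$. Finally, $m\ge\frac14(N/d)^{1/(d+2)}$, so $N/R\le d\,4^dN^{2/(d+2)}=2^{O(\sqrt{\log N})}$. ∎

### 4.2. From Designs to Hard RUMs

We replace each label by randomly ordered blocks of $\Theta(1/\delta)$ items. A model with overlap $\delta$ must predict entries of these random orders better than chance, and by changing the slate we make it do so many times. We allow $r$ nested levels of the design. Theorem 1 needs only $r=1$, and larger $r$ is used in Section 6.

**Theorem 12.** *Let $0<\delta\le1/2$ and $L=2\lceil22/\delta\rceil$, and suppose that an $(R,N)$-design exists. Let the integer $r\ge1$ and the real $s>0$ satisfy*
$$rLN^r\le n,\qquad s\le\delta R^r/2,\qquad L\cdot\min\{R^r,R(1+s)\}\le k\le n.$$
*Then $b_k(n,\delta)\ge sM$, where $M=\frac n{4r}\left(\frac RN\right)^r$.*

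*Proof.* We construct a random RUM $D$ such that any fixed choice model $\delta$-covers it on $k$-slates with probability at most $2^{-sM}$. The theorem then follows by a union bound.

*The RUM.* For $j\in[r]$, let $C_j=\lfloor n/(rLN^j)\rfloor\ge1$. For every string in $\Lambda^j$, create $C_j$ numbered *blocks* of $L$ items each; these have *depth* $j$. All blocks are disjoint, and together they use at most $n$ items. Any other items are always ranked last, in a fixed order.

For each block of depth $j$ and each $y\in X^j$, draw an independent uniformly random order of the block. We say that this order is *indexed* by $y$.

For $x\in X^r$, define a permutation $\pi_x$ in which every block is contiguous. The blocks are sorted lexicographically by their strings, with the $i$th labels compared by $\succ_{x_i}$. A string precedes its extensions, and blocks with the same string are sorted by number. Inside a block of depth $j$, use the order indexed by $x_{\le j}=(x_1,\dots,x_j)$. Let $D$ be the distribution of $\pi_x$ for $x$ uniform in $X^r$.

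*Nodes and tapes.* A *node* of depth $j$ is a pair $(a,y)\in X^j\times X^j$. Its string is $(\lambda(a_1,y_1),\dots,\lambda(a_j,y_j))$. It *owns* the $C_j$ random orders, indexed by $y$, of the blocks with this string. By (D2), no order has two owners.

The *tape* of a node lists the first $L/2$ entries of its first order, then the first $L/2$ entries of its second order, and so on. Its length is
$$\frac{C_jL}2\ge\frac n{4rN^j}\ge\frac M{R^j}.\tag{1}$$

We will reveal prefixes of the tapes. A node is *exhausted* if its whole tape has been revealed. Otherwise its next entry lies in a known block. The *candidates* of the node are the items of that block that have not been revealed on this tape. The next entry is the first candidate in the order that the node owns on that block.

*The procedure.* Fix a choice model $Q$, and suppose that it $\delta$-covers $D$ on $k$-slates. Start with nothing revealed. As long as the number $u$ of revealed entries is at most $sM$, perform the following round.

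For $a\in X^r$, count the exhausted nodes of the form $(a_{\le j},y)$, over all depths $j$. An exhausted node of depth $j$ is counted for a fraction $R^{-j}$ of all $a$. By (1), it accounts for at least $MR^{-j}$ revealed entries. The average count is therefore at most $u/M\le s$. Choose the first $a$, in a fixed order, whose count is at most $s$.

For this round, identify $y\in X^j$ with the node $(a_{\le j},y)$. Let $F$ be the set of those $y$, of any depth, that are not exhausted but all of whose nonempty proper prefixes are exhausted. No member of $F$ is a prefix of another. Each member has depth $1$ or extends an exhausted node by one symbol. Hence
$$|F|\le\min\{R^r,R(1+s)\}.$$
If $x\in X^r$ has no prefix in $F$, then $x$ is exhausted. So there are at most $s\le\delta R^r/2$ such $x$, and in particular $F\neq\emptyset$.

Let $S$ be the union of the candidate sets of the nodes in $F$. By (D1), these nodes have distinct strings, so their candidate sets are disjoint. Also $|S|\le L|F|\le k$. Let $w_y$ be the next entry of the tape of $y$, and put $G=\{w_y:y\in F\}$.

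If $x$ has a prefix $y\in F$, then $\pi_x(S)=w_y$. To see this, take any other $y'\in F$, and let $i$ be the first position where $y$ and $y'$ differ. Their strings agree before position $i$. Since $y_i=x_i$, property (D1) gives $\lambda(a_i,y_i)\succ_{x_i}\lambda(a_i,y'_i)$. So $\pi_x$ places the candidates of $y$ above those of $y'$. Among the candidates of $y$ it uses the order indexed by $y$, in which $w_y$ comes first.

It follows that $D_S(S\setminus G)\le\delta/2$. The overlap on $S$ is at most $Q_S(G)+D_S(S\setminus G)$, so $Q_S(G)\ge\delta/2$.

Sort $S$ by decreasing $Q_S$, breaking ties by name. Then $Q_S$ is a convex combination of the uniform distributions on the nonempty prefixes of this list. Hence some nonempty prefix, of length $g$, contains $h\ge\delta g/2$ members of $G$. Take the shortest one. Reveal these $h\ge1$ tape entries, and *record* their positions in the sorted list. The positions form an $h$-element subset of $[\lfloor2h/\delta\rfloor]$, for which there are at most $(2e/\delta)^h$ possibilities. This ends the round.

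*Counting records.* Each round reveals an entry, so the procedure stops, with $u>sM$. Since $u$ has $2^{u-1}$ compositions, there are at most $2^{u-1}(2e/\delta)^u$ complete records with $u$ revealed entries.

Given $Q$, a record determines the entire run. Indeed, the entries revealed so far determine $a$, $F$, $S$, and the sorted list. The recorded positions then identify the newly revealed items, and each of these is a candidate of exactly one node in $F$.

A fixed record thus prescribes $u$ entries of the random orders. In each order the prescribed entries form a prefix of length at most $L/2$. As the orders are independent and uniform, they agree with the record with probability at most $(2/L)^u$. Since $\delta L\ge44>16e$,
$$\Pr[Q\ \delta\text{-covers } D\text{ on }k\text{-slates}]\le\sum_{u>sM}\frac12\left(\frac{8e}{\delta L}\right)^u\le\sum_{u>sM}2^{-u-1}\le2^{-sM}.\qquad∎$$

**Corollary 13.** *If $k\le n$ and $2/k\le\delta\le1/2$, then $b_k(n,\delta)\ge\delta^2nk/2^{O(\sqrt{\log(\delta k)})}$.*

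*Proof.* If $\delta k<90$, then $\delta^2nk=O(n)$ and Lemma 10 suffices. Otherwise put $N=\lfloor k/L\rfloor$. Since $L\le45/\delta$, we have $N\ge2$ and $\delta k/90\le N\le\delta k$. Apply Theorem 12 to the design of Lemma 11, with $r=1$ and $s=\delta R/2$. It gives
$$b_k(n,\delta)\ge\frac{\delta nN}8\left(\frac RN\right)^2\ge\frac{\delta^2nk}{2^{O(\sqrt{\log(\delta k)})}}.\qquad∎$$

Lemma 10 and Corollary 13, with $k=n$, complete the proof of Theorem 1.

## 5. Mixtures of MNLs

A multinomial logit (MNL) gives each item a positive weight and chooses from a slate in proportion to the weights. Mixtures of MNLs can approximate any RUM (McFadden & Train, 2000). For small constant error, the number of components needed in the worst case is $\tilde\Theta(n)$ (Chierichetti et al., 2021). Combining Theorem 1 with the weight-rounding idea of the latter paper shows that $n^{1-o(1)}$ components are needed for every constant error below $1$ (see Appendix A.2).

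**Corollary 14.** *For $2/n\le\delta\le1/2$, there is a RUM on $[n]$ such that every mixture of MNLs that $\delta$-covers it has at least $\delta^2n/2^{O(\sqrt{\log n})}$ components.*

## 6. Small Slates

Corollary 13 might suggest that $k$-slates cost about $n+\delta^2nk$ bits. Theorem 2 shows that the dependence on $\delta$ is instead linear when $k\le\delta n$. The upper bound in that range comes from thinning a small sample of permutations (see Appendix A.3).

**Lemma 15.** *If $k\le n$ and $2/k\le\delta\le1/2$, every RUM is $\delta$-covered on $k$-slates by a RUM described with $O(\delta nk\log^2n)$ bits.*

For the lower bound we use the nested levels of Theorem 12. There the slate descends to a finer level only at exhausted nodes, so it stays small even when the RUM has many permutations.

*Proof of Theorem 2.* The upper bound follows from Lemma 15 if $z=\delta k$, and from Theorem 1 if $z=\delta^2n$.

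For the lower bound, write $\kappa=(\log k)^{2/3}$ and $N=\lceil2^\kappa\rceil$. Lemma 10 supplies the first term, and it also supplies the second if $z<90N$. So assume $z\ge90N$.

Take the $(R,N)$-design of Lemma 11. Let $L\le45/\delta$ be as in Theorem 12, and put
$$n_0=z/\delta^2=\min\{k/\delta,n\}\le k^2.$$
Then $LN\le z/(2\delta)\le\min\{k/2,n_0\}$. Let $r\ge1$ be the largest integer with $rLN^r\le n_0$. Since $N^r\le k^2$, we have $r\le2(\log k)^{1/3}$, and hence
$$(N/R)^r\le2^{O(r\sqrt{\log N})}=2^{O(\kappa)}.$$
By the maximality of $r$,
$$\delta N^r>\frac{\delta n_0}{(r+1)LN}\ge\frac z{45(r+1)N}.$$
Together these give $\delta R^r\ge z/2^{O(\kappa)}$. Also $k/(2LR)\ge z/(90N)$. Therefore
$$s:=\min\left\{\frac{\delta R^r}2,\frac k{2LR}\right\}\ge\frac z{2^{O(\kappa)}}.$$
Finally, $LR(1+s)\le k/2+k/2$, so Theorem 12 applies. It yields
$$b_k(n,\delta)\ge\frac{sn}{4r}\left(\frac RN\right)^r\ge\frac{nz}{2^{O(\kappa)}}.\qquad∎$$

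## 7. Related Work

The closest work is Chierichetti et al. (2021), which introduced the problem. Its lower bound is $\alpha^3n^2/6-O(1)$ bits for error $(1-\alpha)/4$, with an analogous $\Omega(nk)$ bound for $k$-slates. For constant errors below $1/4$, those bounds are stronger than ours by a subpolynomial factor.

Chierichetti et al. (2026) showed that $\Omega(n^2)$ bits are needed even to estimate individual winning probabilities to a small constant additive error. They also obtained an $\Omega(n^2/\epsilon^2)$ bound for a range of small $\epsilon$, using the itemset bounds of Liberty et al. (2016). Such entrywise bounds do not reach our range of errors, because the constant estimate $1/2$ always has additive error at most $1/2$.

Lemma 11 is an ordered relative of the dense graphs that decompose into large induced matchings (Ruzsa & Szemerédi, 1978; Alon et al., 2013). Its use of squared norms on an integer grid, and its choice of parameters, follow Behrend (1946). Such graphs have been used for space lower bounds on matchings (Goel et al., 2012) and on hypergraph cut sketches (Kapralov et al., 2021).

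Serial dictatorship, which underlies Lemma 5, is a classical allocation rule; see, e.g., Abdulkadiroğlu & Sönmez (1998). Rules that build a ranking while charging the voters for each item appear in proportional rank aggregation (Lederer, 2025). Halpern et al. (2026) compress a collection of rankings into fewer rankings subject to proportionality requirements, which is a different objective from ours.

## 8. Conclusions

For $2/n\le\delta\le1/2$, approximating RUMs to error $1-\delta$ costs $n+\delta^2n^2$ bits up to a factor $2^{O(\sqrt{\log n})}$. For $\delta\le1/(4\sqrt n)$, the cost is $\Theta(n\log(\delta n))$. We have not determined the subpolynomial factor for larger $\delta$. We also do not know whether the dependence on $\delta$ in Corollary 14 is optimal, since the RUM of Section 3 is not given as a small mixture of MNLs.

## References

Abdulkadiroğlu, A. and Sönmez, T. Random serial dictatorship and the core from random endowments in house allocation problems. *Econometrica*, 66(3):689–701, 1998.

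Alon, N., Moitra, A., and Sudakov, B. Nearly complete graphs decomposable into large induced matchings and their applications. *J. Eur. Math. Soc.*, 15:1575–1596, 2013.

Behrend, F. A. On sets of integers which contain no three terms in arithmetical progression. *Proc. Natl. Acad. Sci.*, 32(12):331–332, 1946.

Chierichetti, F., Kumar, R., and Tomkins, A. Light RUMs. In *ICML*, pp. 1888–1897, 2021.

Chierichetti, F., Giacchini, M., Kumar, R., Panconesi, A., Tani, E., and Tomkins, A. Sketching intersection profiles: A simple proof and three applications. arXiv:2606.13182, 2026.

Goel, A., Kapralov, M., and Khanna, S. On the communication and streaming complexity of maximum bipartite matching. In *SODA*, 2012.

Halpern, D., Liu, X., Micha, E., Ng, Y. P., and Suksompong, W. Proportionality in ranking compression. arXiv:2610.23193, 2026.

Kapralov, M., Krauthgamer, R., Tardos, J., and Yoshida, Y. Towards tight bounds for spectral sparsification of hypergraphs. In *STOC*, 2021.

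Lederer, P. Proportional representation in rank aggregation. arXiv:2508.16177, 2025.

Liberty, E., Mitzenmacher, M., Thaler, J., and Ullman, J. Space lower bounds for itemset frequency sketches. In *PODS*, 2016.

McFadden, D. and Train, K. Mixed MNL models for discrete response. *J. Applied Econometrics*, 15(5):447–470, 2000.

Ruzsa, I. Z. and Szemerédi, E. Triple systems with no six points carrying three triangles. In *Combinatorics*, Colloq. Math. Soc. János Bolyai 18, pp. 939–945, 1978.

## A. Missing Proofs

### A.1. Proof of Lemma 10

*Proof.* Fix a choice model $Q$. Call $i\in T\subseteq[n]$ *plausible in $T$* if $Q_S(i)\ge\delta$ for every $S$ with $i\in S\subseteq T$ and $|S|\le k$. At most $1/\delta$ items are plausible in $T$. Otherwise $\lfloor1/\delta\rfloor+1\le k$ of them would form a slate of total probability greater than $1$.

Suppose that $Q$ $\delta$-covers, on $k$-slates, the RUM supported on a single permutation $\pi$. Then $\pi(T)$ is plausible in every nonempty $T$. Building $\pi$ from the top down, we see that $Q$ covers at most $\prod_{j=1}^n\min\{j,1/\delta\}$ of the $n!$ permutations. Since $\delta n\ge2$,
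$$b_k(n,\delta)\ge\sum_{j=1}^n\log\max\{1,\delta j\}\ge\frac n4\log\frac{3\delta n}4=\Omega(n\log(\delta n)).\qquad∎$$

### A.2. Proof of Corollary 14

*Proof.* The claim is trivial if $\delta n<8$, so assume $\delta n\ge8$.

We first round one MNL. Sort the natural logarithms of its weights. Cap each gap between consecutive values at $\ln(4n)$, and then round it down to a multiple of $1/(4n)$. The resulting MNL is described by $O(n\log n)$ bits.

Fix a slate, and normalize both MNLs so that its heaviest item has weight $1$. Rounding does not decrease any weight in the slate. If no capped gap separates an item from the heaviest one, its weight grows by a factor of at most $e^{1/4}$. Otherwise its new weight is at most $e^{1/4}/(4n)$. So the total weight $Z\ge1$ grows to at most $e^{1/4}(Z+1/4)\le2Z$. Every choice probability thus retains at least half of its value.

For a mixture $Q$ with $t$ components, also round the mixing probabilities up to multiples of $1/t$, and renormalize. This loses at most another factor of $2$. The rounded probabilities are specified by $t$ nonnegative integers of sum at most $2t$, which take $O(t)$ bits.

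We obtain a model $Q'$, described by $O(tn\log n)$ bits, with $Q'_S\ge Q_S/4$ for all $S$. If $Q$ $\delta$-covers a RUM, then $Q'$ $(\delta/4)$-covers it. Hence, if $t$ components suffice for every RUM, then $b(n,\delta/4)=O(tn\log n)$. The claim follows from Theorem 1. ∎

### A.3. Proof of Lemma 15

*Proof.* If $\delta>1/32$, use Lemma 3. Otherwise let $\alpha=32\delta$, and let $\tilde D$ be given by Lemma 3 for slates of size at most $\min\{n,\lfloor3\alpha k\rfloor\}$. It takes $O(\delta nk\log^2n)$ bits. Let $Q$ return, with equal probability, either a uniformly random permutation or a permutation $\pi\sim\tilde D$ thinned at rate $\alpha$.

Fix $S$ with $|S|\le k$, and let $A=\{i\in S:Q_S(i)<\frac\alpha{16}D_S(i)\}$. Since $Q_S(i)\ge1/(2k)$, each $i\in A$ has $D_S(i)>8/(\alpha k)$. Thus $|A|\le\alpha k/8$.

Suppose that $D_S(A)>1/2$. In the thinned component, let $B$ be the set of kept items of $S\setminus A$. With probability at least $1/2$ we have $|B|\le2\alpha k$. For each such $B$,
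$$\tilde D_{A\cup B}(A)\ge D_{A\cup B}(A)-\tfrac14\ge D_S(A)-\tfrac14>\tfrac14.$$
If $\pi(A\cup B)$ belongs to $A$ and is kept, then it wins $S$. The permutation $\pi$, the set $B$, and the coins of the items of $A$ are independent. Hence
$$Q_S(A)\ge\frac12\cdot\frac12\cdot\frac14\cdot\alpha=\frac\alpha{16},$$
which contradicts the definition of $A$.

Therefore $D_S(A)\le1/2$, and the overlap is at least $\frac\alpha{16}D_S(S\setminus A)\ge\alpha/32=\delta$. ∎
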